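# Imitating a Clairvoyant Oracle When Features Are Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic feature selection, a learner buys features one at a time and is trained by an oracle that has already seen every feature and the label. No policy can reproduce such an oracle, so guarantees stated in terms of imitation error are typically vacuous. We show that the learner can still approach the oracle's accuracy under two conditions: an instance rarely contains short evidence for two different labels, and the features are not too strongly dependent. Results of this kind were known for independent features, where they settled conjectures of Rudich and Tardos. We prove that if the oracle uses $k$ features of a Gaussian vector with condition number $\kappa$, the learner needs $O(k^{2\kappa})$ features for fixed $\kappa$ and accuracy, however many features there are. The theorem also covers log-concave latent variable models and dense high-temperature Ising models. An extension allows a few arbitrarily strong factors, as in Gaussian mixtures. The policy is learned from a coach that demonstrates hope actions, whereas the best imitator of the oracle itself can need $2^{\Omega(k)}$ features.

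## 1 Introduction

Oracles in imitation learning are often built from information that is available only at training time. He, Daumé and Eisner [1] met this situation in dynamic feature selection. Their oracle knows the feature values and the label, and it picks a few features that lead a fixed classifier to the right answer. They found it hard to imitate with DAgger [2] and introduced a *coach* that demonstrates easier actions. A large gap to the oracle remained. They attributed the gap to the policy space and asked for a formal account of what makes such a problem hard.

The basic question is when accuracy obtained in hindsight can be obtained without it. Standard reductions do not answer this, because they charge the learner for each disagreement with the oracle, and even the best policy may disagree at almost every step. One obstacle is cherry-picking: an oracle that could have supported either label has shown nothing by supporting the true one. For independent features, theorems of Kahn, Saks and Smyth [3] and of Smyth [4] imply that this is the only obstacle. Their proofs exchange coordinates between two instances, which preserves the distribution only under independence. Some assumption is needed, since the conclusion fails for a naive Bayes model (Section 2.3).

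We extend the conclusion to dependent features, including models in which all pairs of features interact. We write the distribution as a mixture of product distributions and exchange coordinates inside one component. This shows that the oracle's choices are predictable to someone who knows the component. A hypercontractive inequality then shows that they remain predictable, with polynomially smaller probability, to a learner who does not know it. Such a small probability is enough, because each correct guess uses up one of only $k$ features.

Our main result is Theorem 3, which bounds the error of a coached learner independently of the number of features. Its core is an overlap inequality for dependent random variables (Theorem 4). Section 4 verifies the hypothesis for standard models, adds strong factors, and proves two lower bounds.

## 2 Background

An *instance* consists of features $X=(X_1,\dots,X_n)$, each in a standard Borel space, and a label $Y$ from a finite set. A *state* $s=(H,x_H)$ records the set $H$ of features bought so far and their values. An *action* is an index in $[n]$ and buys that feature. Buying a feature again wastes the step. A policy starts with $H=\emptyset$ and takes $T$ actions, passing through states $s_0,\dots,s_T$.

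Each action depends only on earlier purchases and independent randomness. The law of the instance given a trajectory ending in $s$ is therefore its law given $X_H=x_H$, whichever policy was used. We denote it by $P(\cdot\mid s)$. The *task loss* is

$$J(\pi)=\mathbb E[\mathrm{err}(s_T)],\qquad \mathrm{err}(s)=1-\max_y P(Y=y\mid s).$$

This is the error of the best prediction from the purchased features. Fitting that predictor is an ordinary supervised problem, and its excess risk adds to our bounds. By Jensen's inequality, $\mathbb E[\mathrm{err}(s_t)]$ is non-increasing in $t$.

### 2.1 Clairvoyant Oracles

A *data classifier* $g$ maps a set of features and their values to a label, or abstains. For example, it may abstain when its margin is below a threshold. An *oracle* sees $(X,Y)$ and chooses, possibly at random, a set $S$ with $|S|\le k$. We call $x$ *conflicted* if $g$ gives different labels to two sets of at most $k$ features of $x$. Define

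$$\delta_1=P\big(g(S,X_S)\ne Y\big),\qquad \delta_2=P(X\text{ is conflicted}),\qquad \delta=\delta_1+\delta_2 .$$

Abstention counts as an error in $\delta_1$. We assume nothing about $g$ on atypical inputs.

A small $\delta_1$ alone is of no use. Let the features be independent, each equal to $0$ with probability $1-M/n$ and to a random sign otherwise. Let $Y$ be the sign of their sum, with ties broken by a fair coin. Let $g$ return the sign of the sum it is shown, abstaining at zero. An oracle that shows one feature of sign $Y$ has $\delta_1\le e^{-M}$. A policy sees only zeros with probability at least $1-TM/n$, so every policy has $J\ge\frac12(1-TM/n)$. No enlargement of the policy space closes this gap.

### 2.2 Two Known Inequalities

For $\sigma\in\{0,1\}^m$, let $\bar\sigma$ be its bitwise complement, and let $\bar{\mathcal B}=\{\bar\sigma:\sigma\in\mathcal B\}$. A set of coordinates *witnesses* $\sigma\in\mathcal A$ if every point that agrees with $\sigma$ on those coordinates lies in $\mathcal A$. Let $\mathcal A\,\square\,\mathcal B$ be the set of $\sigma$ that have disjoint witnesses for $\mathcal A$ and for $\mathcal B$. Reimer [5] proved the following.

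**Theorem 1.** *For all $\mathcal A,\mathcal B\subseteq\{0,1\}^m$, we have $|\mathcal A\,\square\,\mathcal B|\le|\mathcal A\cap\bar{\mathcal B}|$.*

We also use the logarithmic Sobolev inequality for strongly log-concave laws [6, 7].

**Theorem 2.** *Let $Z\in\mathbb R^D$ have density proportional to $e^{-V}$, where $V(z)-\|z\|^2/2$ is convex. Then for every bounded Lipschitz $f$,*
$$\mathbb E[f^2\ln f^2]-\mathbb E[f^2]\ln\mathbb E[f^2]\le2\,\mathbb E\|\nabla f\|^2 .$$

### 2.3 The Role of Independence

Kahn, Saks and Smyth [3] used Reimer's work to prove a conjecture of Rudich, and Smyth [4] went on to prove a conjecture of Tardos. In our language, if the features are independent and $\delta$ is a sufficiently small constant, then some policy reaches a small constant error with $O(k^2)$ features.

This fails for general distributions. Let $Y$ be a random sign. Given $Y$, let each feature independently equal $Y$ with probability $M/n$ and $0$ otherwise. The oracle of Section 2.1 now has $k=1$, no conflicts and $\delta\le e^{-M}$. Every policy still has $J\ge\frac12(1-TM/n)$.

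## 3 Coaching from Hindsight

In the last example, the hidden variable that makes the features independent is almost determined by them. Our measure of dependence excludes this. For $\kappa\ge1$, write

$$c=\frac1{2\kappa-1}\in(0,1].$$

**Definition 1.** *A law $\nu$ on a product space is $\kappa$-decomposable if $X\sim\nu$ can be coupled with a variable $Z$ such that the coordinates of $X$ are independent given $Z$, and for every measurable set $E$,*
$$\mathbb E\big[P(X\in E\mid Z)^2\big]\le\nu(E)^{1+c}.\tag{1}$$
*The features have dependence at most $\kappa$ if, for every $H$ and almost every $x_H$, their law given $X_H=x_H$ is $\kappa$-decomposable.*

Independent features have dependence $1$. Section 4 shows that the dependence of a Gaussian vector is at most the condition number of its covariance. The variable $Z$ appears only in the analysis.

The learner has a finite class $\Pi$ of deterministic policies. In iteration $j$ it keeps a distribution $w_j$ on $\Pi$ and acts according to $\pi_j(a\mid s)=w_j\{\pi:\pi(s)=a\}$.

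The coach knows the oracle's set $S$ and ignores the order in which the oracle would buy it. In state $s=(H,x_H)$, it sets $L(s,a)=0$ if $a\in S\setminus H$ and $L(s,a)=1$ otherwise. We call an action of loss zero a *hit*. The *hope action* of [1] is

$$\arg\max_a\ \lambda\cdot\mathrm{score}_{\pi_j}(s,a)-L(s,a).$$

We take $\lambda=1$ and let the score be $\ln\pi_j(a\mid s)$ plus independent standard Gumbel noise. The hope action then has law

$$\tilde\pi_j(a)\propto\pi_j(a\mid s)\,e^{-L(s,a)}.\tag{2}$$

The coach presents this law as a soft label, and the learner makes the smallest change that matches it.

**Algorithm 1** Coaching from Hindsight

> Initialize $w_1$ to the uniform distribution on $\Pi$
> **for** $j=1$ **to** $N$ **do**
> &emsp;Draw a fresh instance and obtain the oracle's set $S$
> &emsp;Run $\pi_j$ for $T$ steps and choose $s^j$ uniformly from $s_0,\dots,s_{T-1}$
> &emsp;Obtain the demonstration $\tilde\pi_j$ of (2) in state $s^j$
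> &emsp;Let $w_{j+1}$ minimize $\mathrm{KL}(w\,\|\,w_j)$ among all $w$ whose action law in $s^j$ is $\tilde\pi_j$
> **end for**
> **Return** $\hat\pi$ chosen uniformly from $\pi_1,\dots,\pi_N$

### 3.1 Theoretical Analysis

Let $p_i(s)=P(i\in S\setminus H\mid s)$ be the probability that action $i$ is a hit, and let $p_{\max}(s)=\max_ip_i(s)$. We do not require $\Pi$ to contain a policy that resembles the oracle. We require only that some member guess within a factor $\alpha$ as well as is possible without hindsight.

**Theorem 3.** *Suppose that the features have dependence at most $\kappa$, and that for some $\alpha>0$ a policy $\pi^\circ\in\Pi$ satisfies $p_{\pi^\circ(s)}(s)\ge\alpha\,p_{\max}(s)$ in every state. Then for any data classifier and any oracle, Algorithm 1 satisfies*

$$\mathbb E[J(\hat\pi)]\le(2\kappa-1)\left[4\delta+k\left(\frac{2k}{\alpha T}+\frac{\ln|\Pi|}{\alpha N}\right)^{1/(2\kappa-1)}\right].$$

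To read the bound, put $R=((2\kappa-1)k/\epsilon)^{2\kappa-1}/\alpha$. With $T\ge4kR$ features per instance and $N\ge2R\ln|\Pi|$ training instances, the error is at most $4(2\kappa-1)\delta+\epsilon$. Thus $T=O(k^{2\kappa})$ for fixed $\kappa,\alpha,\epsilon$, and $\kappa=1$ recovers the quadratic bound for independent features. Neither the number of features nor the number of labels appears.

We first show that the oracle must favor particular features as long as the label is uncertain. We then show that coaching finds these features.

**Theorem 4.** *Let $X$ have a $\kappa$-decomposable law under which the coordinates in $H$ are constant. Let a label $Y$ and a set $S$ with $|S|\le k$ be jointly distributed with $X$ in any way. Define $\delta_1$, $\delta_2$ and $\mathrm{err}=1-\max_yP(Y=y)$ under this joint law. Then*

$$\sum_{i\notin H}P(i\in S)^{1+c}\ \ge\ c\cdot\mathrm{err}-2\delta_1-4\delta_2 .$$

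*Proof.* Let $Z$ be as in Definition 1. Inequality (1) extends to measurable functions $f$ with values in $[0,1]$. Indeed, write $f=\int_0^1\mathbf 1\{f>u\}\,du$. Minkowski's inequality, (1), and the concavity of $q\mapsto q^{(1+c)/2}$ give

$$\big\|\mathbb E[f(X)\mid Z]\big\|_2\le\int_0^1P(f(X)>u)^{(1+c)/2}\,du\le\big(\mathbb E f(X)\big)^{(1+c)/2}.\tag{3}$$

The claim depends only on the law of $(X,Y,S)$. We may therefore write $(Y,S)=\Phi(X,\omega)$, where $\omega$ is a random seed independent of $(X,Z)$. Let $X'$ be a copy of $X$ that is conditionally independent of it given $Z$. Let $(Y',S')=\Phi(X',\omega')$ for a fresh seed $\omega'$. We bound $P(Y\ne Y')$ from both sides.

**Step 1: the labels often differ.** Apply (3) to $f(x)=P(Y=y\mid X=x)$ and sum over $y$:

$$P(Y=Y')\le\sum_yP(Y=y)^{1+c}\le(1-\mathrm{err})^c\le1-c\cdot\mathrm{err}.\tag{4}$$

**Step 2: overlap requires favored features.** Apply (3) to $f(x)=P(i\in S\mid X=x)$ and sum over $i\notin H$:

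$$P(S\cap S'\not\subseteq H)\le\sum_{i\notin H}P(i\in S)^{1+c}.\tag{5}$$

**Step 3: disjoint evidence produces conflicts.** Let $\mathcal G$ be the event that

$$g(S,X_S)=Y,\qquad g(S',X'_{S'})=Y',\qquad Y\ne Y',\qquad S\cap S'\subseteq H .$$

Color each label red or blue by an independent fair coin. Let $\mathcal G'$ be the event that $\mathcal G$ holds, $Y$ is red and $Y'$ is blue. Then $P(\mathcal G')=P(\mathcal G)/4$.

We now use the exchange argument of [3]. For $\sigma\in\{0,1\}^{[n]\setminus H}$, obtain $X^\sigma$ from $X$ by replacing $X_i$ with $X_i'$ whenever $\sigma_i=1$. Given $Z$, the seeds and the coloring, $X$ and $X'$ are independent draws from one product law. Hence $(X^\sigma,X^{\bar\sigma})$ has the same conditional law as $(X,X')$ for each $\sigma$.

Fix $X$, $X'$, the seeds and the coloring, and define

$$\begin{aligned}
\mathcal A&=\{\sigma:\ g\text{ gives a red label to some set of at most }k\text{ features of }X^\sigma\},\\
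\mathcal B&=\{\sigma:\ g\text{ gives a blue label to some set of at most }k\text{ features of }X^{\bar\sigma}\}.
\end{aligned}$$

Suppose that $\mathcal G'$ holds with $(X^\sigma,X^{\bar\sigma})$ in place of $(X,X')$. The two sets chosen by $\Phi$, with $H$ removed, are then disjoint witnesses for $\sigma\in\mathcal A$ and $\sigma\in\mathcal B$. So $\sigma\in\mathcal A\,\square\,\mathcal B$. On the other hand, $X^\sigma$ is conflicted whenever $\sigma\in\mathcal A\cap\bar{\mathcal B}$. With $m=n-|H|$, Theorem 1 gives

$$P(\mathcal G')\le2^{-m}\,\mathbb E|\mathcal A\,\square\,\mathcal B|\le2^{-m}\,\mathbb E|\mathcal A\cap\bar{\mathcal B}|\le\delta_2 .$$

Hence $P(\mathcal G)\le4\delta_2$.

If $Y\ne Y'$, then $g$ fails on one of the two sets, or the sets overlap outside $H$, or $\mathcal G$ holds. The first event has probability at most $2\delta_1$. Combining this with (4), (5) and Step 3 proves the theorem. $\square$

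Let $\delta(s)$ denote $\delta_1+\delta_2$ computed under $P(\cdot\mid s)$. Since $\sum_ip_i(s)\le k$, Theorem 4 applied to this law gives

$$c\cdot\mathrm{err}(s)\le4\delta(s)+\sum_ip_i(s)^{1+c}\le4\delta(s)+k\,p_{\max}(s)^c.\tag{6}$$

It remains to show that $p_{\max}$ is small in the states that the coached learner visits.

**Lemma 1.** *Under the assumption on $\Pi$ in Theorem 3,*
$$\frac1N\sum_{j=1}^N\mathbb E[p_{\max}(s^j)]\le\frac{2k}{\alpha T}+\frac{\ln|\Pi|}{\alpha N}.$$

*Proof.* Let $r_j(\pi)=1-L(s^j,\pi(s^j))\in\{0,1\}$ and $\bar r_j=\sum_\pi w_j(\pi)r_j(\pi)$. By the chain rule for KL divergence, the update preserves the relative weights of policies that take the same action in $s^j$. With (2), this gives

$$w_{j+1}(\pi)=w_j(\pi)\,\frac{e^{r_j(\pi)}}{1+(e-1)\bar r_j},$$

which is the Hedge update [8]. Since $w_{N+1}(\pi^\circ)\le1$ and $\ln(1+(e-1)u)\le2u$ for $u\ge0$,

$$\sum_jr_j(\pi^\circ)\le\ln|\Pi|+2\sum_j\bar r_j .$$

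The quantity $\mathbb E[\bar r_j]$ is the probability that $\pi_j$ makes a hit at a uniformly chosen step. A trajectory contains at most $k$ hits, so $\mathbb E[\bar r_j]\le k/T$. The instance in iteration $j$ is independent of $w_j$, so

$$\mathbb E[r_j(\pi^\circ)]=\mathbb E[p_{\pi^\circ(s^j)}(s^j)]\ge\alpha\,\mathbb E[p_{\max}(s^j)].$$

Taking expectations and dividing by $\alpha N$ proves the lemma. $\square$

*Proof of Theorem 3.* Let $j$ be uniform in $[N]$. We have $\mathbb E[J(\hat\pi)]\le\mathbb E[\mathrm{err}(s^j)]$ and $\mathbb E[\delta(s^j)]=\delta$. By (6) and Jensen's inequality,

$$c\,\mathbb E[J(\hat\pi)]\le4\delta+k\big(\mathbb E[p_{\max}(s^j)]\big)^c .$$

Now apply Lemma 1. $\square$

If instances can be sampled from $P(\cdot\mid s)$, no policy class is needed. At each step, sample an instance, call the oracle on it, pad its set to $k$ entries with wasted steps, and play a random entry. This is a hit with probability $\sum_ip_i^2/k$, and Hölder's inequality gives $\sum_ip_i^{1+c}\le k(\sum_ip_i^2/k)^c$. The first inequality in (6) then yields $J\le(2\kappa-1)[4\delta+k(k/T)^c]$ with one oracle call per step.

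Theorem 3 has a converse, so $\delta$ is the right measure of hardness when dependence is bounded. Let $\mathrm{opt}(T)$ be the infimum of $J$ over all $T$-step policies. Let $\delta^*(k)$ be the infimum of $\delta$ over all data classifiers and all oracles that use at most $k$ features.

**Corollary 1.** *If the features have dependence at most $\kappa$, then*
$$\delta^*(k)\le\mathrm{opt}(k)\qquad\text{and}\qquad\mathrm{opt}(T)\le(2\kappa-1)\big[4\delta^*(k)+k(2k/T)^c\big].$$

*Proof.* For the second inequality, apply Theorem 3 to the class containing only $s\mapsto\arg\max_ip_i(s)$. For the first, take a $k$-step policy, which we may assume is deterministic. Let $g$ return the policy's prediction if the policy can be run to the end on the features shown, and abstain otherwise. No instance is conflicted. The oracle that shows the policy's own purchases has $\delta_1=J$. $\square$

## 4 Feature Distributions

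We now verify Definition 1 for standard models, treat factors too strong for it, and give lower bounds.

### 4.1 Latent Variable Models

**Theorem 5.** *Let $Z$ be as in Theorem 2. Given $Z=z$, let the features be independent, with $X_i$ having density $\exp(\langle z,\phi_i(x_i)\rangle-\Psi_i(z))$ with respect to some base measure. Suppose that each $\Psi_i$ is finite on $\mathbb R^D$ and that $\sum_i\nabla^2\Psi_i\preceq\tau I$ everywhere, where $\tau>0$. Then the features have dependence at most $1+\tau$.*

*Proof.* Condition on $X_H=x_H$. This adds the convex function $\sum_{i\in H}(\Psi_i(z)-\langle z,\phi_i(x_i)\rangle)$ to $V$, so Theorem 2 applies to the conditional law of $Z$. The remaining features are still independent given $Z$. Put $\phi=\sum_{i\notin H}\phi_i(X_i)$ and $\Psi=\sum_{i\notin H}\Psi_i$, so that $\nabla^2\Psi\preceq\tau I$.

Let $E$ have positive conditional probability, and let $u(z)=P(X\in E\mid Z=z,X_H=x_H)$. This function is smooth and positive. Writing $\mathbb E_z$ for expectation under the same conditioning, we have

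$$v:=\nabla\ln u(z)=\mathbb E_z[\phi-\nabla\Psi(z)\mid X\in E].$$

For any $\theta\in\mathbb R^D$, Jensen's inequality and the Hessian bound give

$$u(z)\,e^{\langle\theta,v\rangle}\le\mathbb E_z\,e^{\langle\theta,\phi-\nabla\Psi(z)\rangle}=e^{\Psi(z+\theta)-\Psi(z)-\langle\theta,\nabla\Psi(z)\rangle}\le e^{\tau\|\theta\|^2/2}.$$

Taking $\theta=v/\tau$ yields

$$\|\nabla\ln u\|^2\le2\tau\ln(1/u).\tag{7}$$

For $\rho\in[1,2]$, let $G(\rho)=\ln\mathbb E[u(Z)^\rho]$. By (7), the function $u^{\rho/2}$ is bounded and Lipschitz, and $2\|\nabla u^{\rho/2}\|^2\le\rho^2\tau\,u^\rho\ln(1/u)$. Apply Theorem 2 to it and divide by $\mathbb E[u^\rho]$:

$$\rho\,G'(\rho)-G(\rho)\le-\rho^2\tau\,G'(\rho).$$

This says that $(\tau+1/\rho)G(\rho)$ is non-increasing. Comparing $\rho=2$ with $\rho=1$ gives

$$\mathbb E[u^2]\le(\mathbb E\,u)^{1+1/(1+2\tau)},$$

which is (1) with $\kappa=1+\tau$. $\square$

**Corollary 2.**

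*(a) A Gaussian vector whose covariance has condition number $\kappa$ has dependence at most $\kappa$. So does its image under coordinatewise measurable bijections.*

*(b) Let each feature lie in the unit ball of a Euclidean space. Let $X$ have density proportional to $\exp(\frac12x^\top Ax)$ with respect to a product probability measure, where $0\preceq A\preceq\beta I$ and $\beta<1$. Then the dependence is at most $1/(1-\beta)$.*

*Proof.* The cases $\kappa=1$ and $\beta=0$ are product laws, so we exclude them.

(a) Center and rescale so that the covariance satisfies $I\preceq\Sigma\preceq\kappa I$. Then $X$ has the law of $UZ+\xi$, where $UU^\top=\Sigma-I$ and $Z,\xi$ are independent standard Gaussian vectors. If $u_i$ are the rows of $U$, take $\phi_i(x_i)=x_iu_i$ and $\Psi_i(z)=\langle u_i,z\rangle^2/2$. Theorem 5 applies with $\tau=\kappa-1$. Coordinatewise bijections do not affect Definition 1.

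(b) Write $A=UU^\top$. As in [9], give $(Z,X)$ the joint density proportional to $\exp(-\|z\|^2/2+\langle z,U^\top x\rangle)$. The marginal of $X$ is correct, and the features given $Z$ have the form required by Theorem 5. A variable in the unit ball has covariance at most $I$, so $\sum_i\nabla^2\Psi_i\preceq U^\top U\preceq\beta I$. The marginal of $Z$ has potential $\|z\|^2/2-\sum_i\Psi_i(z)$, whose Hessian is at least $(1-\beta)I$. Apply Theorem 5 to $\sqrt{1-\beta}\,Z$ with $\tau=\beta/(1-\beta)$. $\square$

Part (b) covers every Ising model whose interaction matrix has its spectrum in an interval of length less than $1$, with arbitrary external fields. This includes the Sherrington–Kirkpatrick model at sufficiently high temperature.

### 4.2 Strong Factors

Covariance matrices often have a few very large eigenvalues, and the label may itself act as a hidden factor. Such factors need not enter the exponent.

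**Theorem 6.** *Let $X=BF+W$, where $B\in\mathbb R^{n\times r}$ has rank $r\ge1$, $F\in\mathbb R^r$ has an arbitrary law, and $W\sim\mathcal N(0,\Sigma)$ is independent of $F$ with $I\preceq\Sigma\preceq\kappa I$. For every $\gamma\in(0,1)$ there is a purchasing rule with the following properties. It makes*
$$O\big(\kappa\,k^2r^2\ln^3(e\kappa n)/\gamma^2\big)$$
*extra purchases per instance in total. If it is applied before each step of the learner, the bound of Theorem 3 holds, under the same assumption on $\Pi$, with $\delta+\gamma$ in place of $\delta$.*

The theorem applies to mixtures of $r$ Gaussians with a common covariance, however far apart their means are. It also applies to every nondegenerate Gaussian, with $\kappa$ equal to the ratio of its $(r+1)$-st largest eigenvalue to its smallest. The rule uses $B$ and $\Sigma$, but not the law of $F$.

*Proof.* Let $b_i^\top$ be the rows of $B$. For a bought set $H$ and $i\notin H$, define

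$$v_i=\Sigma_{ii}-\Sigma_{iH}\Sigma_{HH}^{-1}\Sigma_{Hi},\qquad d_i=\frac{b_i-B_H^\top\Sigma_{HH}^{-1}\Sigma_{Hi}}{\sqrt{v_i}},\qquad K=B_H^\top\Sigma_{HH}^{-1}B_H .$$

By block inversion, buying $i$ replaces $K$ by $K+d_id_i^\top$. When $K$ is invertible, this multiplies $\det K$ by $1+\ell_i$, where $\ell_i=d_i^\top K^{-1}d_i$. Set

$$\Lambda=r\ln(e\kappa n),\qquad\eta=\frac{\gamma}{k\sqrt{\kappa\Lambda}\,\big(1+\sqrt{2\ln(2n)}\big)}.$$

**Step 1: the rule.** First buy the $r$ features whose rows of $B$ have the largest squared determinant, and call this value $D_0$. From then on, buy any feature with $\ell_i>\eta^2$ until none remains.

After the first $r$ purchases, $\det K\ge\kappa^{-r}D_0$. By the Cauchy–Binet formula, $\det K\le\det(B^\top B)\le n^rD_0$ at all times. The rule therefore makes at most $r+r\ln(\kappa n)/\ln(1+\eta^2)\le2\Lambda/\eta^2$ purchases, as claimed.

**Step 2: estimating the factors.** The estimate $\hat F=K^{-1}B_H^\top\Sigma_{HH}^{-1}X_H$ is a function of the state. Let $M=K(\hat F-F)$ and $Q=M^\top K^{-1}M=\|\hat F-F\|_K^2$. After the first $r$ purchases, $\mathbb E\,Q=r$.

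Buying $i$ adds $\xi d_i$ to $M$, where $\xi$ is standard normal given $F$ and the past. With $K'=K+d_id_i^\top$, the conditional mean of the new value of $Q$ is

$$M^\top K'^{-1}M+d_i^\top K'^{-1}d_i\le Q+\frac{\ell_i}{1+\ell_i}\le Q+\ln(1+\ell_i).$$

So $Q-\ln\det K$ is a supermartingale over at most $n$ purchases. By optional stopping, $\mathbb E\,Q\le\Lambda$ at each step of the learner.

**Step 3: removing the factors.** Fix a state $s$ in which the learner acts, so that all $\ell_i\le\eta^2$. Given $s$ and $F$, the unbought features are Gaussian with a mean $m(F)$ and a covariance that does not depend on $F$. This covariance is a Schur complement of $\Sigma$, so it lies between $I$ and $\kappa I$. We may thus write the unbought features as $m(F)+Z+\xi$, where $Z$ is centered Gaussian, $\xi$ is standard Gaussian, and $F,Z,\xi$ are independent given $s$.

Draw $F'$ from the law of $F$ given $s$, independently of everything else, and put $\Delta=m(F)-m(F')$. Since $\Delta_i=\sqrt{v_i}\,\langle d_i,F-F'\rangle$,

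$$\|\Delta\|_\infty\le\sqrt\kappa\,\eta\,\|F-F'\|_K .$$

The pairs $(s,F)$ and $(s,F')$ have the same law. Step 2 and the triangle inequality through $\hat F$ therefore give $\mathbb E\|\Delta\|_\infty\le2\eta\sqrt{\kappa\Lambda}$, where the expectation includes $s$.

We construct a vector $\tilde X$ with $\tilde X_H=x_H$. For each $i\notin H$, use fresh randomness to couple $X_i$ maximally with $\tilde X_i\sim\mathcal N(m_i(F')+Z_i,1)$, given $(F,F',Z)$. Given all the earlier variables, including $Y$ and $S$, coordinate $i$ changes with probability

$$\big(1-e^{-\xi_i\Delta_i-\Delta_i^2/2}\big)_+\le|\Delta_i|\,(1+|\xi_i|).$$

Let $\psi(s)=P(\tilde X_S\ne X_S\mid s)$. Given $s$, the vectors $\xi$ and $\Delta$ are independent and $\mathbb E[\|\xi\|_\infty\mid s]\le\sqrt{2\ln(2n)}$. Hence

$$\mathbb E[\psi(s)]\le k\big(1+\sqrt{2\ln(2n)}\big)\cdot2\eta\sqrt{\kappa\Lambda}=2\gamma .$$

Given $(s,F')$, the unbought coordinates of $\tilde X$ are Gaussian with condition number at most $\kappa$. By Corollary 2, Theorem 4 applies to $(\tilde X,Y,S)$ under this conditioning. The pair $(Y,S)$ is independent of $F'$ given $s$, so $\mathrm{err}(s)$ and the $p_i(s)$ are unchanged.

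Now average over $F'$. Given $s$, the vector $\tilde X$ has the same law as $X$, so the probability of a conflict is unchanged. The probability that $g$ fails increases by at most $\psi(s)$. Thus (6) holds with $2\psi(s)$ added to its upper bounds. This term has mean at most $4\gamma$, and the rest of the proof of Theorem 3 is unchanged. $\square$

### 4.3 Lower Bounds

We first show that the coach cannot be replaced by the oracle. The policy that DAgger aims for can be exponentially worse, even with independent features and no errors or conflicts.

**Theorem 7.** *For every even $k\ge4$, there are a problem with $\kappa=1$ and $\delta=0$ and an order in which the oracle buys its $k$ features, such that the policy minimizing the 0-1 imitation loss in every state has $J=1/2$ for all $T\le2^{k/2-1}$.*

*Proof.* The features are uniform bits. They form two tables of $m=2^{k/2-1}$ entries and two addresses of $k/2-1$ bits. The label is the parity of the two addressed entries. The data classifier answers only when it sees both addresses and both of these entries, so $\delta=0$. The oracle demonstrates the first missing item in this order: the entry of table 1, the entry of table 2, the address bits.

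Suppose that the state consists of $j<m$ entries of table 1. The addresses are still uniform. Each unbought entry of table 1 is the oracle's action with probability $1/m$. Each entry of table 2 has probability $j/m^2<1/m$, and each address bit has probability $0$. The best imitator therefore spends its first $m$ steps in table 1, which is independent of the label. $\square$

On the same problem, Theorem 3 with $\alpha=1$ gives error at most $2k^2/T+k\ln|\Pi|/N$.

Next we show that an exponential dependence on $\kappa$ is unavoidable under our hypothesis. The proof of Theorem 3 uses decomposability only in states with at most $T$ features. For $k=1$, $\delta=0$ and constant error, it gives $T=2^{O(\kappa\log\kappa)}$ as $\kappa$ grows. Under that same hypothesis, $2^{\Omega(\kappa)}$ features can be necessary.

**Theorem 8.** *For every $n\ge4$ there is a problem with $k=1$ and $\delta=0$ in which every policy has $J\ge1/3-2T/n$, and the law given any $n/2$ or fewer features is $\kappa$-decomposable with $\kappa=O(\log n)$.*

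*Proof.* Features take values in $\{0,\mathsf a,\mathsf b\}$. Choose distinct $u,v\in[n]$ uniformly. With equal probability, let $X$ be one of three vectors: $\mathsf a_u$, which has $\mathsf a$ at $u$; $\mathsf b_u$, which has $\mathsf b$ at $u$; or $\mathsf b_{uv}$, which has $\mathsf b$ at $u$ and $v$. All other entries are zero. The label is the letter that occurs, so one nonzero feature proves it.

A policy sees a nonzero feature with probability at most $2T/n$. The label it would predict after seeing only zeros is wrong with probability at least $1/3$. This gives the bound on $J$.

We decompose each conditional law $\nu$ into point masses and uniform laws on pairs of points that differ in one coordinate. All of these are product laws. For a set $E$ with $q=\nu(E)$, let $\mathrm{cut}(E)$ be the total weight of the pairs that $E$ separates. The left side of (1) equals $q-\mathrm{cut}(E)/4$. We claim that the weights can be chosen so that $\mathrm{cut}(E)\ge q(1-q)/8$ for all $E$. There are two cases in which $\nu$ need not be a point mass.

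**Case 1: only zeros have been bought.** Let $m\ge n/2$ features remain. Each $\mathsf a_u$ and $\mathsf b_u$ has mass at least $1/(3m)$, and each $\mathsf b_{uv}$ has mass at least $2/(7m(m-1))$. Give weight $1/(4m)$ to each pair $\{\mathsf a_u,\mathsf b_u\}$ and weight $1/(4m(m-1))$ to each pair $\{\mathsf b_u,\mathsf b_{uv}\}$. Point masses take the remainder.

If $E$ separates fractions $\beta_1$ and $\beta_2$ of the two kinds of pair, then $\mathrm{cut}(E)=(\beta_1+\beta_2)/4$. Take two independent draws from $\nu$, and choose a random nonzero position $u$ of the first and $v$ of the second. Join the draws through $\mathsf b_u,\mathsf b_{uv},\mathsf b_v$, or just through $\mathsf b_u$ if $u=v$. A union bound along this path gives

$$2q(1-q)\le2(\beta_1+\beta_2)+2\beta_2\le16\,\mathrm{cut}(E).$$

**Case 2: exactly one $\mathsf b$ has been bought, at position $u$.** Now $\nu$ is supported on $\mathsf b_u$ and the points $\mathsf b_{uv}$, with $\nu(\mathsf b_u)\ge1/3$. Give the pair $\{\mathsf b_u,\mathsf b_{uv}\}$ weight $\nu(\mathsf b_{uv})$. Then $\mathrm{cut}(E)\ge\min(q,1-q)$.

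This proves the claim. If $q>0$, then $q\ge n^{-3}$, so

$$\ln(1/q)\le(1-q)(1+\ln(1/q))\le(1-q)(1+3\ln n).$$

Therefore $q-\mathrm{cut}(E)/4\le q\,e^{-(1-q)/32}\le q^{1+c}$ for $c=1/(32(1+3\ln n))$. $\square$

## 5 Related Work

The closest results are those of Kahn, Saks and Smyth [3] and Smyth [4], which assume independence. Step 3 of Theorem 4 is their dual form of Reimer's inequality, applied conditionally on $Z$. The new step is to remove this conditioning through (1). If conflicts are excluded on every input, a quadratic bound follows from the classical argument of Blum and Impagliazzo [10], which is also the origin of the hit count in Lemma 1. The difficulty here is that conflicts are controlled only on the data distribution.

For dependent variables, van den Berg and Gandolfi [11] obtained disjoint-occurrence inequalities through random-cluster representations. Koehler et al. [12] proved influence theorems for mixing Markov random fields of bounded degree. Applied to certificates of size $k$, theorems of that type give bounds exponential in $k$. We know of no earlier polynomial bound for correlated Gaussians or dense spin systems. For Gaussians, (1) follows from Nelson's hypercontractivity theorem [13]. The proof of Theorem 5 is a variant of Herbst's argument.

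Choudhury et al. [14] studied imitation of clairvoyant oracles in planning, and Weihs et al. [15] described the imitation gap caused by privileged information. Swamy et al. [16] gave guarantees when the learner's history eventually makes up for the hidden context. Choudhury and Sodhi [17] constrained a privileged teacher to stay near an unprivileged one. Our theorem assumes neither condition. Testing a feature-based classifier with an adversarial selector is the idea behind Merlin–Arthur classifiers [18], whose guarantees concern how informative the selected features are. The hope action comes from [1], which adapted it from machine translation.

## 6 Conclusion and Future Work

We have identified two quantities that govern whether a clairvoyant feature selection oracle can teach a learner: its probability of error or conflict, and the dependence of the features. When the first is small and the second is bounded, a coach obtains small error with polynomially many features, although direct imitation can need exponentially many.

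Two questions remain open. Theorem 8 shows that the cost must be exponential in $\kappa$ under our general hypothesis, but it does not show that the exponent of $k$ must grow. For Gaussians, a bound polynomial in both $k$ and $\kappa$ may hold. Our proof also needs an exact mixture of product laws, and we do not know whether rapid mixing of all conditional laws is enough.
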